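# AVERAGE CASE LOWER BOUNDS FOR ADAPTIVE POLYNOMIAL INFORMATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For linear problems in a Hilbert space with a reflection invariant measure, an affine spline algorithm based on eigenvector information is known to be optimal among all algorithms using n linear functionals. We admit exact values of adaptively chosen *polynomial* functionals, and charge each real functional its degree. If the measure is Gaussian or the space is infinite dimensional, the same algorithm remains exactly optimal against all *holomorphic* polynomial information of cost n. For arbitrary *real* polynomials and every reflection invariant measure, the squared error at cost n is at least half of the minimal squared error of Cn⁴ linear functionals, where C is an absolute constant.

## 1. Introduction

Wasilkowski and Woźniakowski [10, Theorems 4.3 and 5.1] considered a linear problem on a Hilbert space with a measure μ that is invariant under certain affine reflections. They proved that any algorithm using n linear functionals has squared average error at least

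$$\sum_{i>n}\lambda_i ,\tag{1.1}$$

where the $\lambda_i$ are the eigenvalues defined in Section 2. An affine spline algorithm attains this value. In [11] they showed that the functionals may also be chosen adaptively.

Nonlinear functionals behave differently. Kacewicz and Wasilkowski [6] showed that continuous nonlinear information is far more powerful on the average than linear information. Krieg, Novak and Ullrich [9] recover a vector of $\mathbb R^m$ to any accuracy from $O(\log m)$ adaptive continuous measurements. An extension of (1.1) must therefore restrict the functionals.

We consider polynomials. The *cost* of information is the sum of the degrees of its real functionals, so that for linear information it is the cardinality. Assuming the reflection invariance (2.1), we prove two results.

1. Let μ be Gaussian, or let the space be infinite dimensional. Then the bound (1.1) holds unchanged for adaptive holomorphic information of cost n. This class contains all nonadaptive linear information, so the bound is attained.

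2. Adaptive real polynomial information of cardinality k and cost n has squared error at least
$$\tfrac12\sum_{i>Ck^3n\log(en/k)}\lambda_i\ \ge\ \tfrac12\sum_{i>Cn^4}\lambda_i .$$

The polynomials may depend on infinitely many variables, and no bound is placed on their coefficients. The selection rules and the algorithm need only be measurable. We do not claim that the exponent 4 is optimal.

We know of no earlier lower bound of this type for adaptive polynomial information. Estimates for a fixed polynomial mapping of a Gaussian vector, such as those of [3], do not apply here. Each polynomial is selected after a variety containing the unknown element has been found, and on a variety cut out by t quadrics even a linear function can behave like a polynomial of degree $2^t$.

Our main tool is a monotonicity lemma that holds on every smooth variety produced in this way. It is an analogue, for conditional measures, of Lelong's monotonicity of area; see [8] for that theorem and for related Gaussian inequalities. We prove it with a theorem of Berndtsson [1], following the method of Berndtsson and Lempert [2]. Its exponent was suggested by the bound of [4] on log canonical thresholds.

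Section 2 defines the classes of information and Section 3 describes the conditional measures. Section 4 contains the lemma and the finite dimensional estimates. The two results above are proved in Section 5. An example there shows that, in the first result, the degree is the correct price of a functional up to a logarithm.

## 2. Formulation of the Problem

Let $F_1,F_2$ be real separable Hilbert spaces, $m=\dim F_1\le\infty$, and let $S:F_1\to F_2$ be bounded and linear. Let μ be a Borel probability measure on $F_1$ with finite second moment, mean element $m_\mu$ and correlation operator $S_c$. As in [10], we take $S_c$ to be one-to-one. The eigenvalues of

$$K=S_c^{1/2}S^*S\,S_c^{1/2}$$

are denoted by $\lambda_1\ge\lambda_2\ge\dots$. We assume throughout that μ is invariant under each of the mappings

$$D_gf=m_\mu+2\,\frac{(f-m_\mu,g)}{(S_cg,g)}\,S_cg-(f-m_\mu),\qquad g\ne0.\tag{2.1}$$

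This is condition (4.18) of [10] for information of cardinality one. Gaussian measures satisfy it.

By a *coordinate system* we mean a sequence $g_j\in F_1$ such that the elements $\eta_j=S_c^{1/2}g_j$ form an orthonormal basis. The coordinates $\xi_j=(f-m_\mu,g_j)$ are then orthonormal in $L_2(\mu)$, and $f=m_\mu+\sum_j\xi_jS_cg_j$ in mean square.

A Borel function $p:F_1\to\mathbb R$ is a *polynomial of degree at most D* if this is true of its restriction to every finite dimensional affine subspace. *Adaptive polynomial information* has the form

$$N(f)=[y_1,y_2,\dots],\qquad y_t=p_t(f;y_1,\dots,y_{t-1}).$$

Here $p_t$ is jointly Borel and is a polynomial in f of degree at most $D_t$, where $D_t\ge1$. The numbers $D_t$ and the decision to stop are Borel functions of the preceding values. We say that N has *cardinality at most k* and *cost at most n* if it always stops within k steps and $\sum_tD_t\le n$.

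Next fix a coordinate system and an integer $\ell\ge0$. A Borel function $p:F_1\to\mathbb C$ is a *holomorphic polynomial of degree at most D* if, for all f and all finite $d\le(m-\ell)/2$,

$$z\mapsto p\Big(f+\sum_{j\le d}\big(\operatorname{Re}z_j\,S_cg_{\ell+2j-1}+\operatorname{Im}z_j\,S_cg_{\ell+2j}\big)\Big)$$

is a complex polynomial of degree at most D on $\mathbb C^d$. *Holomorphic information* consists of $\xi_1,\dots,\xi_\ell$, followed by adaptively chosen holomorphic polynomials. Each of these is a pair of real functionals, so the cost is $\ell+2\sum_tD_t$. If m is finite and polynomials are used, $m-\ell$ must be even.

The coordinate system and ℓ are chosen together with N. Taking $\ell=n$ gives all nonadaptive linear information of cardinality n. If $F_1$ is a complex Hilbert space and $S_c$ is complex linear, then a complex eigenbasis of $S_c$, with $\ell=0$, admits all continuous complex polynomials on $F_1$.

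For either kind of information the *average radius* is given by

$$r^{avg}(N)^2=\inf_\varphi\int_{F_1}\|Sf-\varphi(N(f))\|^2\,\mu(df),$$

the infimum being over all measurable algorithms φ.

## 3. Measure μ and Its Conditional Measures

**(i) Symmetry.** Fix a coordinate system and a finite d with $2\le d\le m$. For $g,g'\in\operatorname{lin}(g_1,\dots,g_d)$, the mapping $D_gD_{g'}$ acts on $(\xi_1,\dots,\xi_d)$ as a product of two reflections. It fixes the remainder $f-\sum_{j\le d}\xi_jS_cg_j$. Such products generate $SO(d)$. Hence, given the remainder and the length of $(\xi_1,\dots,\xi_d)$, the direction of this vector is uniformly distributed.

For $m=\infty$ the Schoenberg–Freedman theorem on rotatable sequences [7, Chapter 1] gives a random variable $R\ge0$ such that

$$\text{given }R,\text{ the }\xi_j\text{ are independent }N(0,R^2),\qquad \mathbb ER^2=1.\tag{3.1}$$

For Gaussian μ, (3.1) holds in every dimension with $R=1$.

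**(ii) The radius.** Define an operator B on $F_1$, with $0\le B\le I$, by

$$(BS_c^{1/2}g,S_c^{1/2}g)=\mathbb E\big(\mathbb E[(f-m_\mu,g)\mid N]\big)^2 .$$

The best algorithm is $\mathbb E[Sf\mid N]$. Take $g=S^*e$ and sum over e in an orthonormal basis of $F_2$. This gives

$$r^{avg}(N)^2=\operatorname{trace}\big((I-B)K\big).\tag{3.2}$$

**(iii) Conditional measures.** For polynomials $q_1,\dots,q_t$ on $\mathbb C^d$ and numbers $y_1,\dots,y_t$, put

$$V_s=\{z\in\mathbb C^d:q_1(z)=y_1,\dots,q_s(z)=y_s\},\qquad V_0=\mathbb C^d .$$

The system is *regular* if, for each $s\le t$, the differentials $dq_1,\dots,dq_s$ are independent at every point of $V_s$. Then $V_t$ is a complex manifold. Its connected components are its irreducible components, and by Bézout's inequality there are at most $\prod_s\deg q_s$ of them.

The *Leray measure* $\Omega_t^{\mathbb C}$ on $V_t$ is defined locally. Where a $t\times t$ minor M of the Jacobian matrix is nonzero, the other $d-t$ variables u are coordinates on $V_t$, and

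$$\Omega_t^{\mathbb C}=|M|^{-2}\,du .$$

For a real system we define $\Omega_t^{\mathbb R}=|M|^{-1}du$ on $V_t\cap\mathbb R^d$ in the same way.

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let X have a density γ on $\mathbb K^d$. Suppose that polynomials over $\mathbb K$ are evaluated adaptively at X, with a bounded number of steps. We refine this information as follows.

At stage t we know a system $q_s=y_s$, $s\le t$, and the component $C_t$ of $V_t$ that contains X. If the next polynomial requested is constant on $C_t$, its value is already known and we pass to the following request. Otherwise we call it $q_{t+1}$, and disclose $y_{t+1}=q_{t+1}(X)$ together with $C_{t+1}$.

Write $\omega_t=(y_1,C_1,\dots,y_t,C_t)$, the components being numbered in a Borel way, and let T be the last stage. The original information is a function of $\omega_T$.

**Lemma 3.1:** *The resulting system is almost surely regular. For every measurable $F\ge0$,*

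$$\mathbb E\big[F(X,\omega_t);\,T\ge t\big]=\int d\omega_t\int_{C_t\cap\mathbb K^d}F(x,\omega_t)\,\gamma(x)\,\Omega_t^{\mathbb K}(dx).\tag{3.3}$$

*Here $d\omega_t$ is Lebesgue measure in the $y_s$ and counting measure in the $C_s$, on the histories that reach stage t.*

**Proof:** We use induction on t. Since $q_{t+1}$ is not constant on $C_t$, its critical points form a proper analytic subset of $C_t$. In the coordinates u we see that this subset is null in $C_t\cap\mathbb K^d$, in the real as well as the complex case. Off this subset $q_{t+1}$ can serve as a local coordinate, and a change of variables gives (3.3) for $t+1$.

In particular, $y_{t+1}$ has a conditional density. A polynomial has only finitely many critical values on the smooth variety $V_t$. So $y_{t+1}$ almost surely avoids them, and regularity is preserved. ∎

## 4. Algorithms Using Polynomial Information

### (i) A Monotonicity Lemma

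We use the following form of Berndtsson's theorem ([1, Theorem 1.1]; see also [2]). Let $U\subset\mathbb C^d$ be a ball. Let $\phi(\tau,z)$ be smooth and plurisubharmonic on $\mathbb C\times\mathbb C^d$, and let Ξ be a nonzero bounded linear functional on the Bergman space of U. Then

$$\tau\mapsto\log\sup\Big\{|\Xi(v)|^2:\ v\text{ holomorphic},\ \int_U|v|^2e^{-\phi(\tau,\cdot)}\le1\Big\}\tag{4.1}$$

is subharmonic.

In the next lemma $\|z\|$ is either the Euclidean norm or a norm $\max_j|z_j|/a_j$ with $a_j>0$.

**Lemma 4.1:** *Let $V_t\subset\mathbb C^d$ be given by a regular system whose degrees sum to at most L. Let h be a polynomial times the exponential of a complex affine function. Let ψ be smooth, plurisubharmonic and bounded below, with $\psi(z)\le L'\log(1+|z|^2)+O(1)$ for some $L'\ge0$. Then, for every $c\in\mathbb C^d$,*

$$r\mapsto r^{-2(d-L-L')}\int_{V_t\cap\{\|z-c\|<r\}}|h|^2e^{-\psi}\,d\Omega_t^{\mathbb C}$$

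*is nondecreasing on $(0,\infty)$.*

**Proof:** We may assume that $c=0$, $h\ne0$, and that L equals the sum of the degrees.

First let $t=0$. For an integer $\nu\ge1$ put $w(z)=|z|^{2\nu}$ or $w(z)=\sum_j|z_j/a_j|^{2\nu}$, according to the norm. Let

$$Z(r)=\int_{\mathbb C^d}|h|^2e^{-\psi(z)-w(z/r)}\,dz .$$

Fix $r_0>0$ and a ball $U_0$, and define

$$\Xi(v)=\int_{U_0}v\,\bar h\,e^{-\psi(z)-w(z/r_0)}\,dz,\qquad a=\Xi(h)>0 .$$

The function $\phi(\tau,z)=\psi(z)+w(e^{-\tau}z)$ is plurisubharmonic, and it depends on τ only through $r=e^{\operatorname{Re}\tau}$. For a ball $U\supset U_0$, let $\kappa_U(r)$ be the supremum in (4.1). Then $\log\kappa_U$ is convex in $\log r$.

As U increases to $\mathbb C^d$, the function $\kappa_U$ decreases to a function κ with the same convexity property. Testing with $v=h$ and applying the Cauchy–Schwarz inequality give, respectively,

$$\kappa(r)\ge a^2/Z(r),\qquad \kappa(r_0)\le a.\tag{4.2}$$

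For large r we have $\psi(z)+w(z/r)\le2L'\log r+O(1)$ on $|z|\le2r$. The mean value inequality on balls of radius r centered in $U_0$ therefore gives $\kappa(r)=O(r^{-2(d-L')})$.

A convex function that is bounded above near $+\infty$ is nonincreasing. Thus $r^{2(d-L')}\kappa(r)$ is nonincreasing. With (4.2) this yields

$$Z(r)\ge a\,(r/r_0)^{2(d-L')}\qquad\text{for }r\ge r_0 .$$

Let $U_0$ increase to $\mathbb C^d$, so that $a\to Z(r_0)$. Then let $\nu\to\infty$. Since $x^\nu\ge x-1$ for $x\ge0$, dominated convergence proves the case $t=0$.

Now assume the lemma for $V_{t-1}$. For $\alpha,\varepsilon>0$ we apply it to the weight

$$\psi+(1+\alpha)\log\big(\varepsilon+|q_t-y_t|^2\big),$$

whose growth constant is $L'+(1+\alpha)\deg q_t$. Since $y_t$ is a regular value of $q_t$ on $V_{t-1}$,

$$\frac{\alpha\,\varepsilon^\alpha}{\pi(\varepsilon+|q_t-y_t|^2)^{1+\alpha}}\ \Omega_{t-1}^{\mathbb C}\ \longrightarrow\ \Omega_t^{\mathbb C}\qquad(\varepsilon\to0)$$

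against continuous functions of compact support.

Pass to the limit in the inequality between two radii $r_0<r'$, using the open ball at $r_0$ and the closed ball at $r'$. Finally let $r'\uparrow r$ and $\alpha\downarrow0$. ∎

### (ii) Complex Polynomials

**Theorem 4.1:** *Let X have density $\pi^{-d}e^{-|z|^2}$ on $\mathbb C^d$. Suppose that complex polynomials with degrees summing to at most L are evaluated adaptively at X. Then, almost surely,*

$$\inf_{c\in\mathbb C^d}\mathbb E\big[|X-c|^2\mid\omega_T\big]\ge d-L .$$

*In particular, $\mathbb E\,|\mathbb E[X\mid\omega_T]|^2\le L$.*

**Proof:** By Lemma 3.1, the conditional law of X is proportional to $e^{-|z|^2}\Omega_T^{\mathbb C}$ on $C_T$. The components of $V_T$ are disjoint algebraic sets. The Nullstellensatz therefore provides a polynomial $h_0$ that equals 1 on $C_T$ and 0 on the others.

Put $h=h_0\exp\big(-\sum_j\bar c_j(z_j-c_j)\big)$. The conditional law is then proportional to $|h|^2e^{-|z-c|^2}\Omega_T^{\mathbb C}$ on $V_T$.

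Let $J(r)$ be the integral in Lemma 4.1 for this h, the Euclidean norm and $\psi=0$. For $0<s<1$ the lemma gives

$$\int_{V_T}|h|^2e^{-|z-c|^2/s}\,d\Omega_T^{\mathbb C}=\int_0^\infty e^{-v}J(\sqrt{sv})\,dv\le s^{d-L}\int_0^\infty e^{-v}J(\sqrt v)\,dv .$$

In other words,

$$\mathbb E\big[e^{-(1/s-1)|X-c|^2}\mid\omega_T\big]\le s^{d-L}.$$

Apply Jensen's inequality and let $s\uparrow1$. This proves the first assertion, and the second follows from $\mathbb E|X|^2=d$. ∎

### (iii) Real Polynomials

No bound of this kind holds on every real variety, as a small sphere shows. We shall instead apply Lemma 4.1 to a complex neighborhood of a typical real point. The next lemma controls the size of this neighborhood.

We write $\mathbb D(u,r)$ for the open complex polydisc with center u and radius r. The letters c and C denote positive absolute constants.

**Lemma 4.2:** *Let f be holomorphic on $\mathbb D(0,3)\subset\mathbb C^d$. Suppose that $F(u,f(u))=0$ for a nonzero polynomial F of degree at most Δ. Let $0<\delta<1$. Then all $u\in[-1,1]^d$ outside a set of relative measure at most δ satisfy*

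$$|f(v)-f(u)|\le\tfrac12|f(u)|\qquad\text{for all }v\in\mathbb D\big(u,c\,\delta^2d^{-2}\Delta^{-3}\big).$$

**Proof:** We may take $f\not\equiv0$ and F irreducible. Then $F_0=F(\cdot,0)$ is a nonzero polynomial that vanishes at all zeros of f. Put $\eta=(\delta/(3d\Delta))^2$ and

$$\psi_0=\log|F_0|,\qquad \psi_i(u)=\max_{|v|\le\eta}\psi_{i-1}(u+ve_i),\qquad i=1,\dots,d .$$

For almost all values of the other variables, $\psi_{i-1}$ is a subharmonic function of $u_i$ bounded by $\Delta\log^+|u_i|+O(1)$. Up to a constant, it is therefore the logarithmic potential of a measure σ of mass at most Δ. Hence

$$0\le\psi_i(u)-\psi_{i-1}(u)\le\int\log\Big(1+\frac{\eta}{|u_i-a|}\Big)\sigma(da).$$

Since $\log(1+x)\le\sqrt x$, the mean of this difference over the cube is at most $2\Delta\sqrt\eta$. By Markov's inequality, $\psi_d(u)-\psi_0(u)<\log2$ outside a set of relative measure at most δ. For such u, the Schwarz lemma shows that $F_0$, and hence f, has no zero in $\mathbb D(u,\eta/2)$.

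Consider a complex line through a point of this polydisc. The restriction of F is nonzero, because that of $F_0$ is. So on the line f is either constant or takes each value at most Δ times. In both cases the image of $\log f$ contains no disc of radius greater than $\pi\Delta$.

Bloch's theorem now gives $|\partial_v\log f|\le C\Delta/\eta$ on $\mathbb D(u,\eta/4)$ whenever $|v|_\infty\le1$. Thus $|\log(f/f(u))|\le1/3$ on $\mathbb D(u,c\eta/\Delta)$, which proves the lemma. ∎

**Theorem 4.2:** *There is an absolute constant $C_0$ with the following property. Let $1\le k\le L$, $H=k\log(eL/k)$ and $d\ge C_0k^2LH$. Suppose that at most k real polynomials, with degrees summing to at most L, are evaluated adaptively at a standard Gaussian vector X in $\mathbb R^d$. Then every measurable function $\hat X$ of their values satisfies*

$$\mathbb E|X-\hat X|^2\ge d/2 .$$

**Proof:** The function $t\log(eL/t)$ increases on $[1,L]$. Therefore $k\le H\le L$ and $L+1\le e^H$, and the product of the degrees is at most $e^H$. We use the refined information of Section 3.

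*Step 1. Choice of coordinates.* For $l\ge t$, let $M_{t,l}$ be the minor of the Jacobian matrix of $q_1,\dots,q_t$ formed from the columns $1,\dots,t-1,l$. Put

$$M_0=1,\qquad M_t=M_{t,t},\qquad j_{t,l}=M_{t,l}/M_{t-1},\qquad j_t=j_{t,t},$$

and $\pi_tz=(z_{t+1},\dots,z_d)$. The minors have degree at most L. Where $M_{t-1}\ne0$, the mapping $\pi_{t-1}$ gives local coordinates on $V_{t-1}$, and in these coordinates $j_{t,l}=\partial q_t/\partial z_l$.

Choose the orthonormal basis of $\mathbb R^d$ uniformly at random, independently of X. For $l>t$, the pair $(M_t(X),M_{t,l}(X))$ is then almost surely nonzero and has a rotation invariant law. Its ratio therefore has the standard Cauchy distribution.

Set $A=100kd$. By a union bound and Fubini's theorem, we can fix a basis in which, with probability at least 0.99,

$$M_t(X)\ne0,\qquad |M_{t,l}(X)|\le A\,|M_t(X)|\qquad\text{for all }1\le t\le T,\ l>t.\tag{4.3}$$

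*Step 2. Charts at a typical point.* Let $\rho_t=d^{-2}\theta^t$, with θ to be chosen below. Call $x\in C_t\cap\mathbb R^d$ *t-good* if $|x|_\infty\le d$ and there is a holomorphic mapping

$$\Phi:\mathbb D(\pi_tx,\rho_t)\to C_t,\qquad \pi_t\circ\Phi=\mathrm{id},\qquad \Phi(\pi_tx)=x,$$

such that every z in its image satisfies

$$|z-x|_\infty\le d^{-2},\qquad M_s(z)\ne0,\qquad \Big|\frac{j_s(z)}{j_s(x)}-1\Big|\le\frac12\qquad(1\le s\le t).\tag{4.4}$$

The chart Φ is unique, and hence takes real points to real points. For large d, the point X is 0-good with probability at least 0.99.

Fix $\omega_t$ with $T>t$, so that $q_{t+1}$ is known. For a t-good point x put $f_l=j_{t+1,l}\circ\Phi$, $l>t$. Apply Bézout's inequality to the equations $q_s=y_s$ $(s\le t)$ and $wM_t=M_{t+1,l}$, and project onto the variables $(\pi_tz,w)$. This shows that $f_l$ satisfies a nonzero polynomial equation of degree at most $\Delta=e^{2H}$.

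With the constant c of Lemma 4.2, set

$$\delta=(100\,k\,d\,e^43^k)^{-1},\qquad \theta'=\tfrac14c\,\delta^2d^{-2}\Delta^{-3}.$$

Call x *stable* if $|f_l-f_l(\pi_tx)|\le\frac12|f_l(\pi_tx)|$ on $\mathbb D(\pi_tx,\theta'\rho_t)$ for every $l>t$. We claim that

$$\mathbb P\big(X\text{ is }t\text{-good but not stable}\mid\omega_t\big)\le\frac1{100k}.\tag{4.5}$$

Partition $\mathbb R^{d-t}$ into cubes Q of side $\rho_t/2$. If x is t-good and $\pi_tx\in Q$, its chart is defined on the polydisc of radius $3\rho_t/4$ about the center of Q. Two charts that agree at one point of Q agree on this whole polydisc. Thus the t-good points are covered by countably many disjoint sheets $\Phi(Q)\subset C_t\cap\mathbb R^d$.

On a sheet, the conditional law of X has a density proportional to $\gamma(\Phi(u))/|M_t(\Phi(u))|$, where γ is the Gaussian density. Since $M_t=j_1\cdots j_t$, it follows from (4.4) that this density varies by a factor of at most $e^43^k$. By Lemma 4.2, the unstable points of the sheet project onto at most a fraction $d\delta$ of Q. Summing over the sheets proves (4.5).

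Suppose now that X is t-good and stable, and that (4.3) holds. Put

$$\theta=\frac{\theta'}{4Ad},\qquad \eta=\theta'\rho_t,\qquad a=f_{t+1}(\pi_tX)\ne0 .$$

For $u\in\mathbb D(\pi_{t+1}X,\rho_{t+1})$ consider the mapping

$$v\mapsto v-\frac{q_{t+1}(\Phi(v,u))-y_{t+1}}{a}$$

on the disc $|v-X_{t+1}|\le3\eta/4$. Its derivative has modulus at most $1/2$, and it moves the center by at most $\frac32Ad\rho_{t+1}=3\eta/8$. It therefore has a unique fixed point $v(u)$, which is holomorphic in u. The chart $u\mapsto\Phi(v(u),u)$ shows that X is $(t+1)$-good.

Consequently the event $\mathcal G$ that X is t-good for all $t\le T$ satisfies

$$\mathbb P(\mathcal G)\ge0.97,\qquad\text{and}\qquad \log(1/\theta)\le C(H+\log d).\tag{4.6}$$

*Step 3. An integrable bound for $1/|j_t|$.* Put $\rho=\rho_k$ and $b=d^2/\rho$. Fix $\omega_{t-1}$ with $T\ge t$. For $y\in\mathbb R$, let $G_t(y)$ be the mean, over $u\in\mathbb D(0,d^2+d)\subset\mathbb C^{d-t}$, of

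$$\sum_z\frac1{|j_t(z)|}.$$

The sum is over the complex points $z\in V_{t-1}$ with

$$q_t(z)=y,\qquad \pi_tz=u,\qquad M_{t-1}(z)M_t(z)\ne0,\qquad |z_t|<2b .$$

We first show that

$$\int_{\mathbb R}G_t(y)\,dy\le8b\,e^{2H}.\tag{4.7}$$

For fixed u, as y runs through $\mathbb R$, these points trace a smooth real curve Γ on which $|dy|=|j_t|\,|dz_t|$. The integral of the sum is therefore

$$\int_\Gamma|dz_t|\le\int_\Gamma|d\operatorname{Re}z_t|+\int_\Gamma|d\operatorname{Im}z_t| .$$

The points of Γ satisfy the real and imaginary parts of $q_s=y_s$ for $s<t$, and $\operatorname{Im}q_t=0$. By Bézout's theorem, Γ meets a hyperplane $\operatorname{Re}z_t=\beta$ or $\operatorname{Im}z_t=\beta$ transversally in at most $e^{2H}$ points. Integration over $|\beta|<2b$ proves (4.7).

Next we show that every t-good point x satisfies

$$\frac1{|j_t(x)|}\le15\,b^{4L}\,G_t(y_t).\tag{4.8}$$

Put $\tau=|j_t(x)|$. Apply Lemma 4.1 on $V_t$ with center x, with $L'=L$, and with

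$$\|z\|=\max\big(|z_1|,\dots,|z_t|,\ |\pi_tz|_\infty/\rho\big),$$

$$h=M_{t-1}M_t,\qquad \psi=\log\big(\varepsilon+|M_{t-1}|^2+|M_t|^2/\tau^2\big).$$

As $\varepsilon\downarrow0$, the measure $|h|^2e^{-\psi}\Omega_t^{\mathbb C}$ increases to the measure $\chi\,du$ on $\{h\ne0\}$, where $u=\pi_tz$ and

$$\chi=\frac1{1+|j_t|^2/\tau^2}\le\frac{\tau}{2|j_t|}.$$

Let $J(r)$ be the mass of this measure on $\{\|z-x\|<r\}$. By (4.4), $\chi\ge1/4$ on the image of the chart. Hence $J(1)\ge\frac14(\pi\rho^2)^{d-t}$, and Lemma 4.1 gives

$$J(b)\ge b^{2(d-2L)}J(1)\ge\tfrac14\,b^{-4L}(\pi d^4)^{d-t}.$$

On the other hand, $\|z-x\|<b$ implies $\pi_tz\in\mathbb D(0,d^2+d)$ and $|z_t|<2b$. Since $(1+1/d)^{2d}\le e^2$, we get

$$J(b)\le\tfrac12\,\tau\,e^2(\pi d^4)^{d-t}\,G_t(y_t).$$

Comparing the two bounds proves (4.8).

*Step 4. Conclusion.* Let $W=\frac12\big(|X|^2-|X-\hat X|^2\big)$, so that $e^W=\gamma(X-\hat X)/\gamma(X)$. Formula (3.3) gives

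$$\mathbb E[e^W;\mathcal G]=\sum_{t=0}^k\int_{\{T=t\}}d\omega_t\int_{C_t\cap\mathbb R^d}1_{\mathcal G}\ \gamma(x-\hat X)\,\frac{du}{|M_t(x)|},\qquad u=\pi_tx .$$

On $\mathcal G$, (4.8) gives $1/|M_t(x)|\le\prod_{s\le t}15\,b^{4L}G_s(y_s)$. This bound does not involve x.

Over each u there are at most $e^H$ points of $V_t$ with $M_t\ne0$. Also, $\gamma(x-\hat X)$ is at most the standard Gaussian density of $\mathbb R^{d-t}$ at $u-\pi_t\hat X$. So the rest of the inner integral is at most $e^H$.

Now integrate over $(y_t,C_t),\dots,(y_1,C_1)$, in this order. At each stage use (4.7) and the bound $e^H$ on the number of components. We obtain

$$\mathbb E[e^W;\mathcal G]\le(k+1)\,e^H\big(120\,e^{3H}b^{4L+1}\big)^k=:e^{\Lambda}.$$

By (4.6), $\log b\le Ck(H+\log d)$, and hence $\Lambda\le Ck^2L(H+\log d)$. Write $d=\alpha k^2LH$. Then $\log d\le(4+\log\alpha)H$, so $\Lambda\le d/100$ once $\alpha\ge C_0$ and $C_0$ is large enough.

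By Markov's inequality, $\mathbb P(\mathcal G,\ W>\Lambda+5)<0.01$. For large d we also have $\mathbb P(|X|^2<0.9d)<0.01$. Thus, with probability at least 0.95,

$$|X-\hat X|^2\ge0.9d-2\Lambda-10\ge0.8d .$$

The theorem follows. ∎

## 5. Optimal Information

Let $N_{c,n}$ be the linear information built in [10] from the first n eigenvectors of K, and let $\varphi^{as}$ be the affine spline algorithm using it. By [10, (5.5)], the squared average error of $\varphi^{as}$ is $\sum_{i>n}\lambda_i$. We can now show that no holomorphic information of the same cost does better.

**Theorem 5.1:** *Assume (2.1), and let μ be Gaussian or $\dim F_1=\infty$. Then every adaptive holomorphic information N of cost at most n satisfies*

$$r^{avg}(N)\ \ge\ \sqrt{\textstyle\sum_{i>n}\lambda_i}\,.$$

*Thus $N_{c,n}$ and $\varphi^{as}$ are optimal among all such information and all algorithms.*

**Proof:** Use the coordinate system of N, and let R be as in (3.1). If N uses no polynomials, then $\operatorname{trace}B=\ell\le n$.

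Otherwise fix a finite $d\le(m-\ell)/2$. Condition on R and on all coordinates except $\xi_{\ell+1},\dots,\xi_{\ell+2d}$. The event $R=0$ contributes nothing below. For $R>0$, the variables

$$X_j=\frac{\xi_{\ell+2j-1}+i\,\xi_{\ell+2j}}{\sqrt2\,R},\qquad j=1,\dots,d,$$

have the distribution of Theorem 4.1. The information N evaluates complex polynomials in X whose degrees sum to at most $(n-\ell)/2$.

Additional conditioning can only increase the mean square of a conditional expectation. Therefore

$$\sum_{j=\ell+1}^{\ell+2d}(B\eta_j,\eta_j)\le\mathbb E\Big[2R^2\cdot\frac{n-\ell}2\Big]=n-\ell .$$

The first ℓ diagonal entries of B are at most 1. Since d was arbitrary, $\operatorname{trace}B\le n$.

In an eigenbasis of K, the diagonal entries of B lie in $[0,1]$ and sum to at most n. Hence $\operatorname{trace}(BK)\le\sum_{i\le n}\lambda_i$, and (3.2) finishes the proof. ∎

For real polynomials we need neither a complex structure nor a restriction on the dimension.

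**Theorem 5.2:** *There is an absolute constant C with the following property. Assume (2.1), and let $1\le k\le n$. Then every adaptive real polynomial information N of cardinality at most k and cost at most n satisfies*

$$r^{avg}(N)^2\ \ge\ \frac12\sum_{i>Ck^3n\log(en/k)}\lambda_i\ \ge\ \frac12\sum_{i>Cn^4}\lambda_i .$$

**Proof:** Let d be the least dimension admitted by Theorem 4.2 for $k+1$ polynomials of total degree $n+2$. Then $d\le Ck^3n\log(en/k)\le Cn^4$. We may assume $d\le m$, since otherwise the sums are empty.

Take any coordinate system, and write $(\xi_1,\dots,\xi_d)=\varrho\,\vartheta$ with $\varrho\ge0$ and $|\vartheta|=1$. Condition on ϱ and on the remainder of Section 3(i). For $\varrho>0$ the vector ϑ is uniform on the sphere, and N is adaptive polynomial information about ϑ.

Represent ϑ as $X/|X|$ with X standard Gaussian, and evaluate the polynomial $|X|^2$ first. Once this value is known, a polynomial in ϑ is a polynomial in X of the same degree. We may therefore apply Theorem 4.2 to $\hat X=|X|\,\mathbb E[\vartheta\mid N]$. Since $|X|$ and ϑ are independent, we get

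$$d\,\big(1-\mathbb E\,|\mathbb E[\vartheta\mid N]|^2\big)=\mathbb E|X-\hat X|^2\ge d/2 .$$

Removing the conditioning gives

$$\sum_{j\le d}(B\eta_j,\eta_j)\le\tfrac12\,\mathbb E\varrho^2=d/2 .$$

The range of $S_c^{1/2}$ is dense, so this holds for all orthonormal $\eta_1,\dots,\eta_d$ in $F_1$. Hence the spectral projection P of B for the interval $(1/2,1]$ has rank less than d. Since $I-B\ge\frac12(I-P)$, formula (3.2) gives

$$r^{avg}(N)^2\ge\tfrac12\operatorname{trace}\big((I-P)K\big)\ge\tfrac12\sum_{i\ge d}\lambda_i .\qquad∎$$

The following example shows that Theorem 5.1 does not charge much too high a price for functionals of large degree.

**Example 5.1:** Let $F_1=F_2=\mathbb C^M$ and $S=I$, and let μ have density $\pi^{-M}e^{-|z|^2}$. Theorem 5.1 reads $r^{avg}(N)^2\ge M-n/2$.

We use a result of Indyk, Price and Woodruff [5]. There is a constant $C_1$ such that, if $v\in\mathbb R^M$ satisfies $v_j^2\ge C_1\sum_{i\ne j}v_i^2$ with $v_j\ne0$, then $O(\log\log M)$ randomized adaptive linear measurements of v find j with probability at least $1/2$.

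Put $a=\log M$, $D=\lceil C_2a\rceil$ and $v_i=\operatorname{Re}z_i^D$. With probability at least $1/e$, exactly one index j has $|z_j|^2>a$. Given the moduli, $|v_j|\ge|z_j|^D/2$ with probability $2/3$. Moreover,

$$\mathbb E\sum_{i:\,|z_i|^2\le a}\frac{|z_i|^{2D}}{a^D}=\int_0^a(1-s/a)^De^s\,ds\le\frac1{C_2-1}.$$

For a large constant $C_2$, the hypothesis of [5] therefore holds for this j with probability at least $1/5$.

Each linear measurement of v is the real part of a holomorphic polynomial of degree at most D. After these measurements, evaluate the coordinate that was found, and output it with zeros elsewhere. On the average this reduces the squared error by at least $a/10$.

Fixing the random choices suitably, we obtain $O(\log D)$ holomorphic functionals of degree at most D with $r^{avg}(N)^2\le M-cD$. So Theorem 5.1 would be false if such functionals were charged $o(D/\log D)$ each. ∎

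**Remark 5.1:** Let $n^{lin}(\varepsilon)$ be the least number of linear functionals needed for average error ε. Let $n^{pol}(\varepsilon)$ be the least cost of adaptive real polynomial information needed for the same error. Under (2.1), Theorem 5.2 gives

$$\big(n^{lin}(\sqrt2\,\varepsilon)/C\big)^{1/4}\le n^{pol}(\varepsilon)\le n^{lin}(\varepsilon).$$

Hence a family of such problems is polynomially tractable with one kind of information if and only if it is so with the other. We do not know whether $Cn^4$ in Theorem 5.2 can be replaced by $Cn$. ∎
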